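# THE EXACT ORDER OF THE KANTOROVICH GAP FOR THE RELAXED NEWTON'S METHOD AS λ → 1⁺

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h^*(\lambda)$ be the best constant that can replace $1/2$ in the Kantorovich hypothesis for Newton's method with a fixed relaxation parameter $\lambda$, over all Banach spaces and all operators with Lipschitz derivative. We prove that $h^*(\lambda)<1/2$ for every $\lambda\in(1,2)$. For $\lambda>1$ sufficiently close to $1$, we show that $1/2-h^*(\lambda)$ lies between two positive constant multiples of
$$(\lambda-1)^{(\ln 2)/2}\,2^{-\pi/\sqrt{2(\lambda-1)}}.$$
The counterexamples are piecewise quadratic systems in the $\ell_1$ norm. In Hilbert spaces, the hypothesis $h\le 1/2$ remains sufficient for $1<\lambda\le 6/5$.

*Mathematics Subject Classification.* 65J15, 65H10, 49M15.

*Key words and phrases.* relaxed Newton's method, Kantorovich hypothesis, majorizing sequence, semilocal convergence, lower bound.

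## 1. Introduction

A semilocal convergence theorem certifies, from information around a starting point, that an iterative method will solve a nonlinear equation $F(x)=0$. It is natural to ask how much of this guarantee survives when the method is modified. One of the simplest modifications of Newton's method is the *relaxed Newton's method*

$$x_{n+1}=x_n-\lambda F'(x_n)^{-1}F(x_n),\qquad n\ge0,\quad 0<\lambda<2. \tag{1}$$

Let $X,Y$ be real Banach spaces and let $a,b>0$. We work under the following conditions.

**(K)** The operator $F:\overline B(x_0,1/b)\subset X\to Y$ is continuous, and is Fréchet differentiable in the open ball $B(x_0,1/b)$. The inverse $\Gamma_0=F'(x_0)^{-1}$ exists, and
$$\|\Gamma_0F(x_0)\|\le a,\qquad \|\Gamma_0[F'(x)-F'(y)]\|\le b\|x-y\|,\quad x,y\in B(x_0,1/b).$$

We put $h=ab$. We call the method *well defined* if all its iterates lie in $B(x_0,1/b)$, where $F'$ is invertible by the Banach lemma. For $\lambda=1$ there is the following classical result ([8], see also [6]).

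**Theorem 1** (Kantorovich's theorem). *Assume (K) and $h\le1/2$, and define*
$$s_0=1,\quad d_0=h,\quad s_{n+1}=s_n-d_n,\quad d_{n+1}=\frac{d_n^2}{2s_{n+1}}. \tag{2}$$
*Then $s_n$ decreases to $\sqrt{1-2h}$. The Newton iterates $z_n$ with $z_0=x_0$ are well defined and converge to a solution $x^*$, and*
$$b\|z_{n+1}-z_n\|\le d_n,\qquad b\|z_n-x_0\|\le 1-s_n,\qquad b\|x^*-z_n\|\le s_n-\sqrt{1-2h}.$$

Let $h^*(\lambda)$ be the supremum of the numbers $\bar h$ such that (1) is well defined and converges to a solution for all $X,Y,F$ satisfying (K) with $h\le\bar h$. Real quadratic polynomials without zeros show that $h^*(\lambda)\le1/2$.

Argyros, Gutiérrez, Magreñán and Romero [1] showed that $h\le1/2$ suffices for $0<\lambda<1$. For $1<\lambda<2$, their Theorem 8 gives
$$h^*(\lambda)\ge\frac{(2-\lambda)^2}{2\lambda^2}=\frac12-\frac{2(\lambda-1)}{\lambda^2}. \tag{3}$$
They remark, without giving an example, that $h\le 1/2$ cannot be used in this range [1, Remark 5].

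Method (1) is an inexact Newton method with relative residual $|\lambda-1|$, and the theorem of Ferreira and Svaiter [5, Theorem 2.1] also yields (3). Further criteria for damped and inexact methods appear in [2], [3], [7], [13]. Worst-case bounds for damped Newton steps on univariate functions are studied in [12]. We know of no published criterion that, under (K) alone, has a loss of smaller order than $\lambda-1$.

Our goal is to find how far (3) can be improved near $\lambda=1$. Throughout, $1<\lambda<2$ and
$$\mu=\lambda-1,\qquad T(\mu)=\frac{\pi}{2\sqrt{2\mu}}+\frac14\ln\frac1\mu,\qquad E(\mu)=4^{-T(\mu)}=\mu^{(\ln2)/2}\,2^{-\pi/\sqrt{2\mu}}.$$
The main result is that there are absolute constants $c_1,c_2,\mu_0>0$ such that
$$c_1E(\mu)\le\frac12-h^*(1+\mu)\le c_2E(\mu),\qquad 0<\mu\le\mu_0. \tag{4}$$
Thus the linear loss in (3) can be replaced by an exponentially small one, which is optimal up to a constant factor. We do not optimize the constants, and we do not determine $h^*(\lambda)$ exactly for any $\lambda>1$.

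To prove (4) we majorize the distance between the relaxed iterates and the Newton iterates. Comparing perturbed and exact iterates is a familiar device in error analysis (cf. [9]). After scaling, our majorizing sequence needs $T(\mu)+O(1)$ steps to pass through a bottleneck. We then construct a system whose iterates pass through it equally fast, by opening a new coordinate at each step. Triangular quadratic systems have been used before, for a different purpose, as worst cases for Newton's method [4].

In Section 2 we prove the upper bound in (4), together with a finite convergence test for any $\lambda\in(1,2)$. Section 3 proves the lower bound. In Section 4 we show that $h^*(\lambda)<1/2$ on the whole interval $(1,2)$. Section 5 shows that there is no loss in Hilbert spaces when $\lambda\le6/5$. Section 6 contains numerical examples.

## 2. Semilocal convergence in Banach spaces

Replacing $F(x)$ by $b\Gamma_0F(x_0+x/b)$, we may assume that $x_0=0$, $F'(0)=I$, $b=1$ and $a=h$. In the open unit ball we then have
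$$\|F'(x)^{-1}\|\le\frac1{1-\|x\|},\qquad \|F(y)-F(x)-F'(x)(y-x)\|\le\frac12\|y-x\|^2. \tag{5}$$
Write $\mathcal N(x)=x-F'(x)^{-1}F(x)$, so that $x_{n+1}=\lambda\mathcal N(x_n)-\mu x_n$.

Let $h\le 1/2$ and $\varepsilon_n=(1-2h)/s_n^2$. By (2), the quantity $s_n^2-2s_nd_n$ does not depend on $n$. Hence
$$d_n=\frac{1-\varepsilon_n}2s_n,\qquad s_{n+1}=\frac{1+\varepsilon_n}2s_n,\qquad \varepsilon_{n+1}=\frac{4\varepsilon_n}{(1+\varepsilon_n)^2}. \tag{6}$$
It follows that $\sqrt{\varepsilon_n}=\tanh(2^n\operatorname{artanh}\sqrt{\varepsilon_0})$. So $(\varepsilon_n)$ is a nondecreasing sequence in $[0,1)$, and
$$\tanh^2(2^n\sqrt{\varepsilon_0})\le\varepsilon_n\le4^n\varepsilon_0,\qquad \varepsilon_0=1-2h. \tag{7}$$

For $0\le t<1$ and $0\le\varepsilon\le1$, set
$$f(t,\varepsilon)=\frac1{1+\varepsilon}\left[\mu(1-\varepsilon+2t)+\lambda t\,\frac{1-\varepsilon+t}{1-t}\right].$$
This function increases in $t$ and strictly decreases in $\varepsilon$. Define $\omega_0=0$ and, as long as $\omega_n<1$, let $\omega_{n+1}=f(\omega_n,\varepsilon_n)$.

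**Theorem 2.** *Assume (K), $h<1/2$ and $1<\lambda<2$. Suppose that, for some $N\ge0$ and $\bar\omega\in(0,1)$,*
$$\omega_0,\dots,\omega_{N-1}<1,\qquad\omega_N\le\bar\omega,\qquad f(\bar\omega,\varepsilon_N)\le\bar\omega .$$
*Then (1) is well defined and converges to $x^*$, with*
$$b\|x_n-x^*\|\le(1+\omega_n)s_n-\sqrt{1-2h}.$$

*Proof.* By monotonicity, $\omega_n\le\bar\omega$ for all $n\ge N$. Since $\varepsilon_n\to1$, the number $L=\limsup\omega_n$ satisfies $L\le f(L,1)$. The quotient
$$\frac{f(t,1)}t=\mu+\frac{\lambda t}{2(1-t)}$$
is increasing, and is less than $1$ at $t=\bar\omega$. Therefore $L=0$.

By Theorem 1, it remains to show that $\|x_n-z_n\|\le\omega_ns_n$. This holds for $n=0$. Assume it for $n$, and put $w=x_n-z_n$ and $v=z_{n+1}-z_n$. Then $\|x_n\|\le1-(1-\omega_n)s_n<1$. Since $F(z_n)+F'(z_n)v=0$, we have
$$F'(x_n)\big(\mathcal N(x_n)-z_{n+1}\big)=\big[F(z_n)-F(x_n)+F'(x_n)w\big]-\big[F'(x_n)-F'(z_n)\big]v .$$
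Moreover,
$$x_{n+1}-z_{n+1}=\lambda\big(\mathcal N(x_n)-z_{n+1}\big)+\mu(v-w).$$
Using (5) and (6), we obtain
$$\|x_{n+1}-z_{n+1}\|\le\lambda\frac{\frac12\omega_n^2s_n^2+\omega_ns_nd_n}{(1-\omega_n)s_n}+\mu(d_n+\omega_ns_n)=\omega_{n+1}s_{n+1}.\qquad\square$$

For $\mu=\varepsilon=0$, the function $f$ becomes
$$g(t)=\frac{t(1+t)}{1-t}=t+\frac{2t^2}{1-t}.$$
The next lemma counts the steps that a perturbation of $g$ needs to leave a neighbourhood of $0$. The order $\mu^{-1/2}$ is known from intermittency [11], and the function $\Phi$ in the proof is an approximate Fatou coordinate (cf. [14]). We need the count up to a bounded error.

**Lemma 1.** *Fix $\kappa\in\mathbb R$ and $\rho\in(0,1/10]$. Let*
$$\tau_0=0,\qquad\tau_{n+1}=\mu+\kappa\mu\tau_n+g(\tau_n).$$
*For all sufficiently small $\mu>0$, this sequence increases up to a first index $N$ with $\tau_N>\rho$, and $N=T(\mu)+O(1)$. The implied constant depends only on $\kappa$ and $\rho$.*

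*Proof.* For $t\in[0,\rho]$ let $t+\delta$ be the image of $t$ under the recurrence. Put
$$D=D(t)=\mu+2t^2,\qquad W=W(t)=D+\frac{\mu t}D.$$
Since $\mu t\le\sqrt\mu\,D$, for small $\mu$ we have $D/2\le\delta\le2D$. In particular $N$ exists. Also $t+\delta\le2t+2\mu<1$, so $D(u)\le8D(t)$ for $u\in[t,t+\delta]$. More precisely,
$$\delta-D(1+t)=(\kappa-1)\mu t+\frac{2t^4}{1-t},\qquad\text{so that}\qquad \frac\delta D=1+t+O(W).$$

Define
$$\Phi(t)=\int_0^t\frac{1+u}{D(u)}\,du=\frac1{\sqrt{2\mu}}\arctan\Big(t\sqrt{2/\mu}\Big)+\frac14\ln\frac{D(t)}\mu .$$
On $[0,1]$ we have $\Phi''=-4t/D^2+O(1/D)$ and $\Phi'''=O(1/D^2)$. Taylor's formula gives
$$\Phi(t+\delta)-\Phi(t)=(1+t)\frac\delta D-2t\Big(\frac\delta D\Big)^2+O(D)=1+O(W).$$

To sum the errors, let $\Psi(t)=t-\mu/D(t)$, which maps $[0,1]$ into $[-1,1]$. Then
$$\Psi(t+\delta)-\Psi(t)=\int_t^{t+\delta}\Big(1+\frac{4\mu u}{D(u)^2}\Big)du\ge\frac D2\Big(1+\frac{\mu t}{16D^2}\Big)\ge\frac W{32}.$$
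Hence $\sum_{n<N}W(\tau_n)\le64$, and $N=\Phi(\tau_N)+O(1)$. Since $\rho<\tau_N<1$, the formula for $\Phi$ gives $\Phi(\tau_N)=T(\mu)+O(1)$. $\square$

**Theorem 3.** *There are absolute constants $c_2,\mu_0>0$ such that, if (K) holds, $0<\mu\le\mu_0$ and*
$$h\le\frac12-c_2E(\mu),$$
*then (1) is well defined and converges to $x^*$.*

*Proof.* Take $\tau_n$ and $N$ from Lemma 1 with $\kappa=4$ and $\rho=1/10$. For $t\le1/10$,
$$f(t,\varepsilon)\le f(t,0)=\mu+2\mu t+\lambda g(t)\le\mu+4\mu t+g(t).$$
Thus $\omega_n\le\tau_n\le1/10$ for $n\le N-1$.

If $c_2$ is large enough, Lemma 1 gives $\varepsilon_0\ge2c_24^{-T(\mu)}\ge4^{1-N}$. By (7), $\varepsilon_{N-1}\ge\tanh^21>1/2$. For $\mu\le1/10$ it follows that
$$f\Big(\frac1{10},\varepsilon_{N-1}\Big)\le f\Big(\frac1{10},\frac12\Big)=\frac23\Big(\frac{7\mu}{10}+\frac\lambda{15}\Big)\le\frac1{10}.$$
So Theorem 2 applies at the index $N-1$, with $\bar\omega=1/10$. $\square$

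## 3. Sharpness of the convergence condition

Let $\ell_1^m$ be $\mathbb R^m$ with the norm $\sum_k|\xi_k|$. Our examples are $C^1$ maps of $\ell_1^m$ that are quadratic on each of finitely many polyhedra. In this norm, a bilinear map has norm at most $1$ if it sends every pair of coordinate vectors into the closed unit ball. Consequently, $F'$ is $1$-Lipschitz on the whole space if every second partial derivative $\partial_i\partial_jF$ has norm at most $1$ on every piece.

Fix $h\in(0,1/2]$ and take $s_k,d_k$ from (2). With $t_+=\max\{t,0\}$, put
$$p_k(\xi)=1-\sum_{j<k}\xi_j,\qquad q_k(t)=\frac{t^2}2-(t-d_k)_+^2 .$$
For $\xi=(\xi_0,\dots,\xi_{m-1})$ define
$$F_0(\xi)=\xi_0-h,\qquad F_k(\xi)=\xi_k\,p_k(\xi)-q_{k-1}(\xi_{k-1}),\quad 1\le k<m. \tag{8}$$

Let $e_k$ be the coordinate vectors, with $e_m=0$. Then $\partial_j\partial_kF=-e_k$ for $j<k$, and $\partial_k^2F=\pm e_{k+1}$. Also $F(0)=-he_0$ and $F'(0)=I$. So (K) holds with $x_0=0$, $a=h$ and $b=1$. By (2), the point $(d_0,\dots,d_{m-1})$ is a zero of $F$.

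The system is triangular, so enlarging $m$ does not change the existing coordinates of the iterates. We take $m$ larger than all indices that occur.

Suppose that $\|\xi\|<1$ and $\xi_k=0$ for $k\ge n$. For $k>n$, the $k$-th linearized equation shows that the $k$-th coordinate of $\mathcal N(\xi)$ vanishes. Hence only the first $n$ coordinates of $x_n$ can be nonzero. If these are $\xi_0,\dots,\xi_{n-1}$, we put
$$\alpha_n=\frac1{s_n}\sum_{k\le n-2}|\xi_k-d_k|,\qquad\beta_n=\frac{\xi_{n-1}-d_{n-1}}{s_n},$$
and we set $\alpha_0=\beta_0=0$. The next lemma shows that the overshoot $\beta_n$ in the newest coordinate grows essentially like the majorant $\omega_n$.

**Lemma 2.** *There is an absolute constant $C\ge1$ with the following property. Suppose that the iterates $x_0,\dots,x_n$ for (8) lie in the open unit ball, and that*
$$\alpha=\alpha_n\le\frac1{100},\qquad\beta=\beta_n\ge0,\qquad\varepsilon=\varepsilon_n\le\frac12.$$
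*Then $\beta<5/4$, and*

- (i) $\alpha_{n+1}\le(2\mu+24\alpha)(\alpha+\beta)$,
- (ii) $\beta_{n+1}\ge(1-2\varepsilon)(\mu+g(\beta))-C\alpha$, *provided that* $\beta\le1/2$,
- (iii) $\beta_{n+1}\ge\beta+\beta^2-C(\alpha+\varepsilon)$.

*Proof.* For $n=0$ the claims follow from $\alpha_1=0$ and $\beta_1=\mu(1-\varepsilon)/(1+\varepsilon)$.

Let $n\ge1$. Write $s=s_n$, $\xi=x_n$, $\hat\xi=\mathcal N(\xi)$, and $u_k=\hat\xi_k-d_k$ for $k<n$. We have
$$0<1-\|\xi\|\le p_n(\xi)=s(1-\beta-\vartheta),\qquad|\vartheta|\le\alpha.$$
In particular $\beta<5/4$.

We first prove that
$$\sum_{k<n}|u_k|\le6\alpha(\alpha+\beta)s. \tag{9}$$
For $n=1$ this holds because $u_0=0$. Let $n\ge2$. The first $n-1$ equations form a system of the same kind, with the zero $(d_0,\dots,d_{n-2})$ of norm $1-s_{n-1}$. Applying (5) to that system gives
$$\sum_{k\le n-2}|u_k|\le\frac{(\alpha s)^2}{2(s_{n-1}-\alpha s)}\le\alpha^2s .$$
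The linearized equation with index $n-1$ reads
$$p_{n-1}(\xi)\,u_{n-1}=\xi_{n-1}\sum_{k\le n-2}u_k+q_{n-2}'(\xi_{n-2})\,u_{n-2}+R.$$
Here $R$ is the error at $(d_k)$ of the linearization of $F_{n-1}$ about $\xi$, so $|R|\le(\alpha\beta+\alpha^2/2)s^2$.

By (6), $d_{n-1}\le s$ and $d_{n-2}\le2s$. Hence
$$p_{n-1}(\xi)\ge0.99s,\qquad|\xi_{n-1}|\le2.25s,\qquad|q'_{n-2}(\xi_{n-2})|\le|\xi_{n-2}|\le2.01s.$$
Thus $|u_{n-1}|\le(\alpha\beta+4.76\alpha^2)s/0.99$, and (9) follows.

For $k<n$, the $k$-th coordinate of $x_{n+1}$ is $d_k+\lambda u_k-\mu(\xi_k-d_k)$. Since $s_{n+1}\ge s/2$ and $\lambda<2$, estimate (9) gives (i).

Next, $\xi_n=0$ and $\xi_{n-1}=d_{n-1}+\beta s\ge d_{n-1}$. So the linearized equation with index $n$ is
$$\begin{aligned}p_n(\xi)\,\hat\xi_n&=q_{n-1}(\xi_{n-1})+q_{n-1}'(\xi_{n-1})(u_{n-1}-\beta s)\\&=\tfrac12(d_{n-1}^2+\beta^2s^2)+(d_{n-1}-\beta s)u_{n-1}.\end{aligned}$$
We have $d_{n-1}^2=2sd_n=(1-\varepsilon)s^2$ and $s_{n+1}\beta_{n+1}=\lambda\hat\xi_n-d_n$. Together with (6) and (9), this yields
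$$(1+\varepsilon)\beta_{n+1}=\lambda\,\frac{1-\varepsilon+\beta^2+\theta}{1-\beta-\vartheta}-(1-\varepsilon),\qquad|\theta|\le20\alpha. \tag{10}$$

Note that $(1+\beta^2)/(1-\beta)=1+g(\beta)$. If $\beta\le1/2$, the fraction in (10) is therefore at least $(1-\varepsilon)(1+g(\beta))-O(\alpha)$. Since $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$, we get (ii).

In all cases the numerator in (10) is positive, and $1/(1-\beta-\vartheta)\ge1+\beta+\vartheta$. So the right side of (10) is at least $(1+\beta^2)(1+\beta)-1-O(\alpha+\varepsilon)$. This gives (iii). $\square$

**Theorem 4.** *There are absolute constants $c_1,\mu_0>0$ with the following property. If $0<\mu\le\mu_0$ and*
$$\frac12-c_1E(\mu)\le h\le\frac12,$$
*then, for a dimension $m=T(\mu)+O(1)$, some iterate of (1) for the system (8) lies outside $B(0,1)$.*

*Proof.* Take $C$ from Lemma 2, and fix the absolute constants
$$\rho=\frac1{200},\qquad J=\frac{16}{\rho^2},\qquad\gamma=\frac{\rho^2}{16C}.$$
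Take $\tau_n$ and $N$ from Lemma 1 with $\kappa=-8C$. Thus $\tau_{n+1}=G(\tau_n)$, where $G(t)=\mu-8C\mu t+g(t)$. For small $\mu$ we have $0\le G'\le2$ on $[0,\rho]$.

Since $N=T(\mu)+O(1)$, we can choose $c_1$ so that $4^{N+J}\varepsilon_0\le\gamma$. By (7), $\varepsilon_n\le\gamma$ for $n\le N+J$. Let $m=N+J+1$ and suppose, for a contradiction, that $x_0,\dots,x_{N+J}$ all lie in $B(0,1)$.

(I) *Passage through the bottleneck.* Suppose that $n<N$, $0\le\beta_n<\rho/2$ and $\alpha_n\le8\mu\beta_n$, as is the case for $n=0$. For small $\mu$, Lemma 2(ii) gives
$$\beta_{n+1}\ge\frac{\beta_n}2\qquad\text{and}\qquad\beta_{n+1}\ge G(\beta_n)-\varepsilon_n.$$
Lemma 2(i) gives
$$\alpha_{n+1}\le(2\mu+192\mu\beta_n)(1+8\mu)\beta_n\le4\mu\beta_n\le8\mu\beta_{n+1}.$$
These estimates can therefore be iterated until $\beta_n$ reaches $\rho/2$ or $n$ reaches $N$. During that time,
$$\tau_{n+1}-\beta_{n+1}\le2(\tau_n-\beta_n)_++4^n\varepsilon_0,$$
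and induction gives $\tau_n-\beta_n\le4^n\varepsilon_0/2\le\gamma/2$. Since $\tau_N>\rho$, there is a first index $n_1\le N$ with $\beta_{n_1}\ge\rho/2$. At this index, $\alpha_{n_1}\le4\mu\beta_{n_1-1}\le\mu$.

(II) *Escape.* Let $\mu_0$ be so small that $34^J\mu_0\le\gamma$. We claim that, for $0\le j\le J$,
$$\alpha_{n_1+j}\le34^j\mu,\qquad\beta_{n_1+j}\ge\frac\rho2+j\frac{\rho^2}8 .$$
This holds for $j=0$. If it holds for some $j<J$, then Lemma 2(i) and (iii), with $n=n_1+j$, give
$$\alpha_{n+1}\le3\mu+31\alpha_n\le34^{j+1}\mu,\qquad\beta_{n+1}\ge\beta_n+\frac{\rho^2}4-2C\gamma=\beta_n+\frac{\rho^2}8.$$
The claim follows. For $j=J$ it gives $\beta_{n_1+J}>2$, contrary to the bound $5/4$ in Lemma 2. $\square$

Theorems 3 and 4 together prove (4).

*Remark 1.* The failure is not caused by restricting $F$ to a ball. Let $x_n$ be the first iterate with $\|x_n\|\ge1$. Choose a linear functional $\varphi$ with $\|\varphi\|\le1$ and $\varphi(x_n)=1$, and define on $\ell_1^{m+1}$
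$$\widetilde F(x,t)=\big(F(x),\,t(1-\varphi(x))\big).$$
This map has the same constants $a=h$ and $b=1$, with the Lipschitz condition valid on the whole space. Its iterates are $(x_k,0)$ for $k\le n$, and $\widetilde F'(x_n,0)$ is singular. The same construction applies in the next section.

## 4. Failure of the Kantorovich hypothesis for every λ ∈ (1,2)

Theorem 4 requires $\lambda$ to be close to $1$. For the whole interval we start from the quadratic system
$$Q_0(\xi)=\xi_0-h,\qquad Q_k(\xi)=\xi_k\,p_k(\xi)-\tfrac12\xi_{k-1}^2,\quad k\ge1.$$
Again the dimension is taken larger than all indices that occur. Put $\Lambda=\lambda/(2-\lambda)>1$.

**Lemma 3.** *Let $h=1/2$ and $1<\lambda<2$. The iterates of (1) for $Q$ starting from $0$ exist. For $n\ge1$, the $n$-th iterate $\xi$ satisfies*
$$\xi_k>0\ \ (k<n),\qquad\xi_k=0\ \ (k\ge n),\qquad\xi_{n-1}\ge\Lambda\,p_n(\xi)>0 .$$

*Proof.* For an iterate $\xi$, write $p_k=p_k(\xi)$ and
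$$r_k=\frac{\xi_k}{p_{k+1}},\qquad R_k=\Lambda\prod_{j<k}r_j .$$
We prove by induction that the $n$-th iterate has the stated signs, with $p_n>0$ and $R_n\ge\Lambda$. This is clear for $n=0$. Assume it for $n$.

The matrix $Q'(\xi)$ is triangular with positive diagonal, so the next iterate exists. Let $\hat p_k=p_k(\mathcal N(\xi))$. Linearizing the identity $Q_0+\dots+Q_k=p_k^2/2-p_kp_{k+1}$ gives
$$p_k(2\hat p_{k+1}-p_{k+1})=\xi_k(2\hat p_k-p_k).$$
Since $\hat p_0=p_0=1$, it follows that $2\hat p_k-p_k=p_kR_k/\Lambda$. Marking the quantities of the next iterate by $+$, we obtain
$$p_k^+=\Big(1-\frac\lambda2\Big)p_k(1+R_k),\qquad\xi_k^+=\Big(1-\frac\lambda2\Big)p_{k+1}(r_k+R_k),\qquad r_k^+=\frac{r_k+R_k}{1+R_{k+1}}.$$
These formulas give the required signs. They also give $r_n^+=R_n\ge\Lambda$, which is the last inequality of the lemma for $n+1$.

Finally,
$$(r_k+R_k)(1+R_{k+1})-r_k(1+R_k)^2=R_k(r_k-1)^2\ge0,$$
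so $r_k^+\ge r_k(1+R_k)^2/(1+R_{k+1})^2$. Multiplying over $k<n$ and using $r_n^+=R_n\ge\Lambda$, we get
$$R_{n+1}^+\ge\Big(\frac{(1+\Lambda)R_n}{1+R_n}\Big)^2\ge\Lambda^2\ge\Lambda.\qquad\square$$

We now split each unknown into two parts, in such a way that one part becomes negative and eventually forces the iterate out of the ball.

**Theorem 5.** *For every $\lambda\in(1,2)$ we have $h^*(\lambda)<1/2$.*

*Proof.* Use the unknowns $\eta_0,\eta_1,\zeta_1,\dots,\eta_{m-1},\zeta_{m-1}$, with the $\ell_1$ norm. Put $\xi_0=\eta_0$ and $\xi_k=\eta_k+\zeta_k$ for $k\ge1$. Define
$$H_0=0,\qquad H_1=\zeta_1p_1(\xi)-\tfrac12(\xi_0-h)_+^2,\qquad H_k=\zeta_kp_k(\xi)-\eta_k\zeta_{k-1}\quad(k\ge2).$$
Let $F$ have the component $Q_k(\xi)-H_k$ in the position of $\eta_k$, and $H_k$ in the position of $\zeta_k$. Explicitly,
$$\begin{aligned}Q_1-H_1&=\eta_1p_1-\tfrac12\xi_0^2+\tfrac12(\xi_0-h)_+^2,\\ Q_k-H_k&=\eta_k(p_k+\zeta_{k-1})-\tfrac12\xi_{k-1}^2\quad(k\ge2).\end{aligned}$$
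On each side of the hyperplane $\xi_0=h$, every second partial derivative of $F$ is either zero or minus a coordinate vector. Also $F'(0)=I$ and $\|F(0)\|=h$. Hence (K) holds with $x_0=0$, $a=h$ and $b=1$.

Suppose that $x_0,\dots,x_M$ lie in $B(0,1)$, where $3\le M<m$. Adding the two equations with index $k$ shows that the vectors $\xi(x_n)$ are the iterates for $Q$. As in Section 3, the coordinates of $x_n$ with index at least $n$ vanish. Put
$$A_n=\xi_{n-1}(x_n),\qquad P_n=p_n(\xi(x_n)),\qquad Z_n=-\zeta_{n-1}(x_n).$$
Linearizing $H_1$ at $x_1$, and $H_n$ at $x_n$ for $n\ge2$, gives
$$Z_2=\frac{\lambda\mu^2h^2}{2(1-\lambda h)}>0,\qquad Z_{n+1}(P_n-Z_n)=A_{n+1}Z_n.$$
If $Z_n>0$, then $1>\|x_n\|\ge1-P_n+2Z_n$, so $Z_n<P_n/2$. Provided that $A_3,\dots,A_M>0$, we therefore find by induction that $Z_{n+1}\ge A_{n+1}Z_n/P_n>0$ for $2\le n<M$. Hence
$$\frac12>\frac{Z_M}{P_M}\ge\frac{Z_2}{P_2}\prod_{n=3}^M\frac{A_n}{P_n}. \tag{11}$$

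The right side of (11) is determined by the explicit number $Z_2$ and the iterates for $Q$. By Lemma 3, at $h=1/2$ it is at least $\Lambda^{M-2}Z_2/P_2$. Fix $M$ so that this exceeds $1$.

The first $M$ iterates for $Q$ depend continuously on $h$ near $1/2$. So, for $h<1/2$ close enough to $1/2$, the numbers $A_n,P_n$ are positive and the right side of (11) still exceeds $1$. For such $h$, one of $x_0,\dots,x_M$ must lie outside $B(0,1)$. $\square$

## 5. Semilocal convergence in Hilbert spaces

The preceding examples depend on the geometry of the norm. In a Hilbert space, a moderately over-relaxed step preserves the Kantorovich hypothesis. The proof compares two linearizations through an auxiliary point, as is done in the extension theory of maps with Lipschitz derivative (cf. [10]). Put $\nu=1-\lambda/2$.

**Lemma 4.** *Let $X$ be a Hilbert space. Assume (K), $h\le1/2$ and $1<\lambda\le6/5$. Then*
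$$\|F'(x_1)^{-1}F(x_1)\|\le\nu\,\|F'(x_0)^{-1}F(x_0)\|.$$

*Proof.* We may assume $F(x_0)\ne0$. This time we normalize so that $x_0=0$, $F'(0)=I$ and $v=-F(0)$ is a unit vector. Then $F'$ is $\frac12$-Lipschitz on $B(0,2)$, and $x_1=\lambda v$. Put $y=\mathcal N(x_1)$, $c=x_1/2$ and $r=\|y-c\|$. We must show that $\|y-x_1\|\le\nu$.

Let $L_i$ be the linearization of $F$ about $x_i$, so that $L_0(y)=y-v$ and $L_1(y)=0$. For $z\in\overline B(c,\lambda/2)$,
$$y-v=[L_0(z)-F(z)]+[F(z)-L_1(z)]+[F'(0)-F'(x_1)](y-z).$$
By the Lipschitz condition and the parallelogram law,
$$\|y-v\|\le\frac{\|z\|^2+\|z-x_1\|^2}4+\frac\lambda2\|y-z\|=\frac{\|z-c\|^2}2+\frac{\lambda^2}8+\frac\lambda2\|y-z\|.$$
Choosing for $z$ the point of that ball nearest to $y$, we obtain
$$\|y-v\|\le\psi(r):=\begin{cases}r^2/2+\lambda^2/8,&r\le\lambda/2,\\ \lambda r/2,&r\ge\lambda/2.\end{cases}$$

Since $\|v-c\|=\nu$, we have $|r-\nu|\le\psi(r)$. This forces $r\le1$. It also forces $r\ge\mu$, because $t+\psi(t)$ is strictly increasing and
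$$\mu+\psi(\mu)-\nu=\tfrac18(5\mu-1)(\mu+3)\le0.$$

Let $\sigma=\langle y-c,v\rangle$. Then
$$\|y-v\|^2=r^2-2\nu\sigma+\nu^2,\qquad\|y-x_1\|^2=r^2-\lambda\sigma+\lambda^2/4.$$
Eliminating $\sigma$ gives
$$\|y-x_1\|^2\le\chi(r):=r^2+\frac{\lambda^2}4+\frac\lambda{2\nu}\big(\psi(r)^2-r^2-\nu^2\big).$$
The derivative of $\psi(r)^2$ with respect to $r^2$ is $\min\{r^2/2+\lambda^2/8,\ \lambda^2/4\}$, so $\chi$ is a convex function of $r^2$. At both endpoints $t=\mu$ and $t=1$ we have $\psi(t)\le|t-\nu|$, and hence
$$\chi(t)\le(t-\lambda/2)^2=\nu^2.$$
Therefore $\chi(r)\le\nu^2$. $\square$

**Theorem 6.** *Let $X$ be a Hilbert space. Assume (K), $h\le1/2$ and $1<\lambda\le6/5$. Then (1) is well defined and converges to a solution $\bar x$ of $F(x)=0$, with*
$$\|x_n-\bar x\|\le2a\Big(1-\frac\lambda2\Big)^n,\qquad n\ge0.$$
*Equality holds for $F(x)=x^2$ on $\mathbb R$ with $x_0=2a$.*

*Proof.* We may increase $b$ to $1/(2a)$. Since $\|x_1-x_0\|\le\lambda a$, we have $B(x_1,2a\nu)\subset B(x_0,2a)$, and the Banach lemma gives $\|F'(x_1)^{-1}F'(x_0)\|\le1/\nu$. By Lemma 4, (K) holds at $x_1$ with the constants $a\nu$ and $b/\nu$, whose product is again $1/2$.

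By induction, the balls $B(x_n,2a\nu^n)$ are nested. So $x_n$ converges to a point $\bar x$ with the stated bound. Since $F'$ is bounded and $\|F'(x_n)^{-1}F(x_n)\|\le a\nu^n$, we get $F(\bar x)=0$. For $F(x)=x^2$ the iteration is $x_{n+1}=\nu x_n$. $\square$

*Remark 2.* Some restriction on $\lambda$ is needed even on the real line. Let
$$h=\frac{2(1-\mu)}{1+\mu^2},\qquad F(0)=-h,\qquad F'(x)=1+\mu h-|x-\mu h|.$$
For $\sqrt7-1\le\lambda<2$ we have $h\le1/2$, and (K) holds at $x_0=0$ with $a=h$, $b=1$. Since $F(\lambda h)=hF'(\lambda h)$, the iterates alternate between $0$ and $\lambda h$. We do not settle whether $h\le1/2$ suffices in Hilbert spaces for $6/5<\lambda<\sqrt7-1$.

## 6. Numerical examples

The computations below illustrate the results and are not used in the proofs.

**Example 1. The finite test.** Table 1 lists values of $h$ for which Theorem 2 applies, with a suitable pair $N,\bar\omega$. Smaller values of $h$ are covered by increasing $a$.

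TABLE 1. Admissible values of $h$ in an arbitrary Banach space

| $\lambda$ | Bound (3) | Theorem 2 | $N$ | $\bar\omega$ |
|---|---|---|---|---|
| 1.5 | 0.0555… | 0.34 | 3 | 0.394 |
| 1.1 | 0.3347… | 0.493 | 4 | 0.46 |
| 1.05 | 0.4092… | 0.499 | 5 | 0.37 |
| 1.01 | 0.4803… | 0.4999999 | 12 | 0.48 |

**Example 2. Breakdown in three dimensions.** Take (8) with $m=3$, $h=1/2$ and $\lambda=4/3$. Then
$$x_1=\Big(\frac23,0,0\Big),\qquad x_2=\Big(\frac49,\frac59,0\Big).$$
Since $p_2(x_2)=0$, the matrix $F'(x_2)$ is singular.

**Example 3. Escape below the Kantorovich bound.** Take (8) with $m=5$, $h=0.498$ and $\lambda=1.1$. The norms of $x_1,\dots,x_5$ are approximately
$$0.548,\quad0.798,\quad0.916,\quad0.975,\quad1.060.$$
Together with Table 1, this places $h^*(1.1)$ between $0.493$ and $0.498$.
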